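# Enough Violated Constraints Make the Convexity Condition Redundant in Robust Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** For a feasible convex program on a locally convex space, with arbitrarily many uncertain continuous convex constraints, Dinh, Goberna, López and Volle showed that optimistic and worst-value robust strong duality amount to the closedness and convexity of certain dual sets. Under the same assumptions, we replace convexity by a connectivity condition, tested only on the closure of the set of points that violate finitely many constraints. In particular, closedness alone characterizes strong duality when each infeasible point violates infinitely many constraints, whatever the uncertainty sets. The same holds when, at each infeasible point, the homological connectivities of the sets of violating scenarios add up to at least the dimension of the space. This threshold is optimal in every dimension. In finite dimension, the latter condition gives a zero duality gap without closedness, provided that the robust optimal set is non-empty and bounded.

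**Keywords** Robust convex optimization · robust strong duality · moment cone · homological connectivity · colorful Helly theorem

**AMS subject classification** 90C25, 90C46, 90C34, 52A35

## 1 Introduction

The main theorem of [1] characterizes strong duality between a robust convex program and five dual problems. For three of them the criterion is a closedness condition. The other two, the optimistic dual and the worst-value dual, use only one scenario for each constraint, and their criterion also requires convexity. The question of when this convexity holds is raised in [1, Section 4], where it is obtained from concavity in the uncertain parameters or from a filtering property of the constraints.

This paper shows that convexity can also come from the joint effect of many constraints, none of which has any structure in its uncertain parameter. We attach to each point a violation index. Every violated constraint contributes at least one unit to it, and contributes more if its set of violating scenarios is highly connected. When the index reaches the dimension of the decision space at the infeasible points, the convexity requirement can be deleted from the pointwise, stable and uniform duality theorems of [1]. No compactness is needed, and worst-case scenarios need not exist.

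These statements come with necessary and sufficient conditions valid in the whole setting of [1]. We also give duality theorems that need neither closedness nor convexity, mainly in finite dimension, and examples showing that the dimension restrictions cannot be relaxed.

## 2 Background

Let $X$ be a real locally convex Hausdorff space, and let $n:=\dim X\in\{1,2,\dots,\infty\}$. We write $\Gamma(X)$ for the proper lower semicontinuous (lsc) convex functions on $X$, $\Upsilon(X)$ for the real-valued continuous convex functions, and $i_A$ for the indicator function of a set $A$. Let $T$ and $U_t$, $t\in T$, be non-empty sets, and let $g_t:X\times U_t\to\mathbb R$. Put $U:=\prod_{t\in T}U_t$ and
$$F_u:=\{x\in X: g_t(x,u_t)\le0,\ \forall t\in T\}\quad(u\in U),\qquad F:=\bigcap_{u\in U}F_u .$$
As in [1], the standing assumption is
$$f\in\Gamma(X),\qquad g_t(\cdot,u_t)\in\Upsilon(X)\ \ (t\in T,\ u_t\in U_t),\qquad F\cap\operatorname{dom}f\neq\emptyset. \tag{1}$$

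For $x^*\in X^*$, the robust problem and its *optimistic* and *worst-value* duals are
$$
\begin{aligned}
(RP_{x^*})\qquad&\inf_{x\in F}\{f(x)-\langle x^*,x\rangle\},\\
(RD^O_{x^*})\qquad&\sup_{(u,\lambda)\in U\times\mathbb R_+^{(T)}}\ \inf_{x\in X}\Big\{f(x)-\langle x^*,x\rangle+\sum_{t\in T}\lambda_tg_t(x,u_t)\Big\},\\
(RD^W_{x^*})\qquad&\sup_{u\in U}\ \inf_{x\in F_u}\{f(x)-\langle x^*,x\rangle\},
\end{aligned}
$$
where $\mathbb R_+^{(T)}$ consists of the finitely supported non-negative families.

For $i\in\{O,W\}$, *$(RD^i)$-strong duality holds at $x^*$* if $\inf(RP_{x^*})=\max(RD^i_{x^*})$. It holds *stably* if it holds at all $x^*$. It holds *uniformly* if it holds at $x^*=0$ for every $f\in\Gamma(X)$ that is finite and continuous at some point of $F$. The associated subsets of $X^*\times\mathbb R$, always taken with the $w^*$-topology, are
$$\mathcal A_O:=\bigcup_{u,\lambda}\operatorname{epi}\Big(f+\sum_{t\in T}\lambda_tg_t(\cdot,u_t)\Big)^*,\qquad \mathcal A_W:=\bigcup_{u}\operatorname{epi}(f+i_{F_u})^* .$$
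For $f=0$ they are the *moment cones* $M_O$ and $M_W$. A set $A$ is *closed regarding* $B$ if $B\cap\operatorname{cl}A=B\cap A$, and *closed and convex regarding* $B$ if $B\cap\operatorname{cl}\operatorname{conv}A=B\cap A$.

By [1, Theorems 4.1, 4.3 and 5.1], $(RD^i)$-strong duality holds

- at $x^*$ if and only if $\mathcal A_i$ is closed and convex regarding $\{x^*\}\times\mathbb R$;
- stably if and only if $\mathcal A_i$ is closed and convex;
- uniformly if and only if $M_i$ is closed and convex.

Table 1 summarizes the related duality literature. Later work has widened the class of models. To our knowledge, it does not derive the convexity condition from the number of violated constraints or from a sum of connectivities.

**Table 1**

| Refs. | Model | Conditions used |
|---|---|---|
| [2, 3] | finitely many constraints in $\mathbb R^n$ | concavity in the uncertainty, with regularity conditions |
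| [4, 5] | convex or linear semi-infinite programs in $\mathbb R^n$ | closed and convex moment cone |
| [1] | the setting (1) | closed and convex dual sets |
| [6] | arbitrary perturbation functions | formulas for $\varepsilon$-minima and $\varepsilon$-subdifferentials |
| [7] | conic and linear infinite programs | closed and convex cones, generalized concavity |
| [8] | robust S-procedure | closedness and convexity regarding a point |

Our tools have several antecedents in geometry.

- Deriving convexity or minimax equalities from acyclicity or contractibility is classical; see [9–11], and [12] for a recent use in hidden convexity.
- For discrete scenario sets, Lemma 3.2(b) below follows from the colorful Helly theorem of Lovász and Bárány [13], in the form given by Kalai and Meshulam [14].
- The growth of connectivity under joins, which underlies our index, is used for colorful Carathéodory theorems in [15, 16]. Our normalization of connectivity follows [17].
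- The proof of Lemma 3.1 combines a Mayer–Vietoris argument familiar from topological Helly theorems [18] with the bisection argument of [19, Proposition 2B.1].

**Example 2.1** Given $\varphi\in C[0,1]$ and $\delta>0$, minimize $r$ over the pairs $(P,r)$, where $P$ is a polynomial of degree at most $d$, subject to
$$|P(t+u_t)-\varphi(t)|\le r,\qquad t\in[0,1],\quad u_t\in\{-\delta,\delta\}.$$
The uncertainty sets have two points, so concavity is not available. However, a constraint violated at some $t$ is violated on an interval, and the optimal set is non-empty and bounded. Theorems 5.2 and 5.3 give worst-value strong duality and a zero optimistic duality gap.

Section 3 introduces the violation index and proves the geometric lemmas. Section 4 treats pointwise and stable duality. Section 5 treats uniform duality and the removal of closedness. Section 6 contains the sharpness examples.

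## 3 Preliminaries

We identify $(x^*,r)$ with the affine function $a=\langle x^*,\cdot\rangle-r$. The $w^*$-topology is then that of pointwise convergence, and $\operatorname{epi}\phi^*=\{a:a\le\phi\}$ for every function $\phi$. Suppose that $\mathcal B$ is a convex set of continuous affine functions, stable under subtraction of non-negative constants, whose pointwise supremum $\phi$ is proper. Then the Fenchel–Moreau theorem gives
$$\operatorname{cl}\mathcal B=\operatorname{epi}\phi^*. \tag{2}$$

With $p:=f+i_F$, we have $\mathcal A_O\subset\mathcal A_W\subset\operatorname{epi}p^*$. Whenever $x^*$ is fixed, we write
$$q:=f-\langle x^*,\cdot\rangle,\qquad v:=\inf(RP_{x^*}),\qquad a_0:=\langle x^*,\cdot\rangle+v\quad(\text{if }v\in\mathbb R).$$
By weak duality, $(RD^i)$-strong duality holds at $x^*$ exactly when $v=-\infty$ or $a_0\in\mathcal A_i$. It holds stably exactly when $\mathcal A_i=\operatorname{epi}p^*$.

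The set of constraints *violated* at $x$ is
$$T(x):=\{t\in T: g_t(x,u_t)>0\text{ for some }u_t\in U_t\},$$
and we define
$$F_{\rm fin}:=\operatorname{cl}\{x\in X: T(x)\text{ is finite}\}.$$
This set contains $F$. It is convex because $T(\theta x+(1-\theta)y)\subset T(x)\cup T(y)$ for $\theta\in[0,1]$. Moreover, $F_{\rm fin}=F$ exactly when each infeasible point violates infinitely many constraints.

We use reduced singular homology over a fixed field $\mathbb K$, with $\tilde H_{-1}(\emptyset)=\mathbb K$. The *connectivity* of a topological space $V$ is
$$\eta(V):=\inf\{j\ge0:\tilde H_{j-1}(V)\ne0\}\in\{0,1,\dots,\infty\}.$$
Thus $\eta(V)\ge1$ means that $V$ is non-empty, and $\eta(V)\ge2$ means that it is also path-connected. Contractible spaces have $\eta=\infty$.

**Definition 3.1** A *chart* for the constraint $t$ is a non-empty topological space $Y_t$ with a function $\gamma_t:X\times Y_t\to\mathbb R$ such that:

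(a) $\gamma_t(\cdot,y)\in\Upsilon(X)$ for all $y$, and $\gamma_t(x,\cdot)$ is continuous for all $x$;

(b) for each $y$ there are $\lambda\ge0$ and $u_t\in U_t$ with $\gamma_t(\cdot,y)\le\lambda g_t(\cdot,u_t)$.

An *atlas* consists of one chart for each $t\in T$. Its *violation index* is
$$\kappa(x):=\sum_{t\in T}\eta(V_t(x)),\qquad V_t(x):=\{y\in Y_t:\gamma_t(x,y)>0\}.$$

A *natural atlas* has $Y_t=U_t$ and $\gamma_t=g_t$, with any topologies making the functions $g_t(x,\cdot)$ continuous. The discrete topologies are always allowed. For a natural atlas, $\kappa(x)\ge|T(x)|$.

One may also take for $Y_t$ the optimistic moment cone of the constraint $t$ alone, with $\gamma_t(x,a)=a(x)$. Under the concavity hypothesis of [1, Proposition 4.6] these cones are convex, so this atlas has $\kappa=\infty$ outside $F$.

A *cell* is a non-empty finite-dimensional compact convex subset of $X$. A cell $D$ is *excluded* if $D\cap F_u=\emptyset$ for some $u\in U$.

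**Lemma 3.1** *Let $Z$ be a topological space, and let $(\psi_s)$ be a family of real functions on $X\times Z$ that belong to $\Upsilon(X)$ in the first variable and are continuous in the second. Put*
$$K(z):=\{x:\psi_s(x,z)\le0,\ \forall s\},\qquad \Omega(D):=\{z\in Z:K(z)\cap D=\emptyset\}.$$

*(a) Each $\psi_s$ is continuous on $E\times Z$ for every finite-dimensional subspace $E$, and $\Omega(D)$ is open for every cell $D$.*

*(b) If $D$ is a cell and $m$ is an integer with $\eta(\Omega(\{x\}))\ge m$ for all $x\in D$, then $\eta(\Omega(D))\ge m-\dim D$.*

*Proof* (a) Fix $(x_0,z_0)\in E\times Z$ and a cube in $E$ centered at $x_0$. For $z$ near $z_0$, the values of $|\psi_s(\cdot,z)|$ at the center and the vertices are bounded by a constant $c$. By convexity, $-3c\le\psi_s(\cdot,z)\le c$ on the cube. These functions are therefore equi-Lipschitz near $x_0$, which gives joint continuity. Hence $\{(x,z)\in D\times Z:x\notin K(z)\}$ is open in $D\times Z$. Since $D$ is compact, $\Omega(D)$ is open.

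(b) We prove by induction on $k$ that every cell $D'\subset D$ with $\dim D'\le k$ satisfies
$$\tilde H_j(\Omega(D'))=0,\qquad -1\le j\le m-k-2. \tag{3}$$
For $k=0$ this is the hypothesis. Let $\dim D'=k\ge1$, and suppose that $0\neq\xi\in\tilde H_j(\Omega(D'))$ for some $j$ in this range.

Let a hyperplane of $\operatorname{aff}D'$ meet a cell $B\subset D'$ in $B_0$, and let $B_+,B_-$ be the two closed parts into which it divides $B$. A convex set that meets both $B_+$ and $B_-$ also meets $B_0$. Therefore
$$\Omega(B_+)\cap\Omega(B_-)=\Omega(B),\qquad \Omega(B_+)\cup\Omega(B_-)=\Omega(B_0).$$
The reduced Mayer–Vietoris sequence, which with our convention also holds for empty open sets, contains
$$\tilde H_{j+1}(\Omega(B_0))\to\tilde H_j(\Omega(B))\to\tilde H_j(\Omega(B_+))\oplus\tilde H_j(\Omega(B_-)).$$
The first group vanishes by induction, since $\dim B_0\le k-1$. Thus a non-zero class in $\tilde H_j(\Omega(B))$ stays non-zero for at least one of the two parts.

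Halving repeatedly along each coordinate of $\operatorname{aff}D'$, we obtain cells $D'\supset D_1\supset D_2\supset\cdots$ shrinking to a point $x$, such that $\xi$ has non-zero image in every $\tilde H_j(\Omega(D_l))$. As the sets $K(z)$ are closed, $\Omega(\{x\})$ is the increasing union of the open sets $\Omega(D_l)$. A cycle representing $\xi$ bounds a chain in $\Omega(\{x\})$, because $j\le m-2$. This chain has compact support, so it lies in some $\Omega(D_l)$. This contradiction proves (3). □

Given an atlas, let $\widehat Y_t:=([0,1]\times Y_t)/(\{0\}\times Y_t)$ be the topological cone over $Y_t$. Put
$$Z:=\prod_{t\in T}\widehat Y_t,\qquad \psi_t(x,z):=s_t\gamma_t(x,y_t)\quad\text{for } z=([s_t,y_t])_{t\in T}. \tag{4}$$
Lemma 3.1 applies to these functions. By Definition 3.1(b), for each $z\in Z$ there is $u\in U$ with $F_u\subset K(z)$.

**Lemma 3.2** *(a) For the family (4), $\eta(\Omega(\{x\}))\ge\kappa(x)$ for every $x\in X$.*

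*(b) A cell $D$ on which $\kappa>\dim D$ is excluded.*

*Proof* If $Y$ is contractible and $V\subset Y$, then $H_j(Y,V)\cong\tilde H_{j-1}(V)$ for all $j\ge0$. The spaces $\widehat Y_t$ and all their products are contractible. The set $\widehat V_t:=\,]0,1]\times V_t(x)$ is open in $\widehat Y_t$ and homotopy equivalent to $V_t(x)$. Hence $H_j(\widehat Y_t,\widehat V_t)=0$ for $j<\eta(V_t(x))$.

For finite $S\subset T$, let $\Omega_S:=\{z:z_t\in\widehat V_t\text{ for some }t\in S\}$. The pair $(Z,\Omega_S)$ is the product of the pairs $(\widehat Y_t,\widehat V_t)$, $t\in S$, with a contractible space. The subsets involved are open, so the relative Künneth formula [20, Section 5.3] gives
$$H_*(Z,\Omega_S)\cong\bigotimes_{t\in S}H_*(\widehat Y_t,\widehat V_t).$$
Consequently $\eta(\Omega_S)\ge\sum_{t\in S}\eta(V_t(x))$.

Now $\Omega(\{x\})$ is the directed union of the open sets $\Omega_S$. A reduced cycle of degree $j$ with $j+2\le\kappa(x)$ lies in some $\Omega_S$. After enlarging $S$ so that $\sum_{t\in S}\eta(V_t(x))\ge j+2$, the cycle bounds in $\Omega_S$. This proves (a).

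For (b), Lemma 3.1(b) with $m=\dim D+1$ gives $z\in\Omega(D)$, and $K(z)$ contains some $F_u$. □

**Lemma 3.3** *(a) Let $D$ be a cell disjoint from $F_{\rm fin}$, and let $T_0\subset T$ be finite. There are a finite set $T_1\subset T\setminus T_0$ and $u_t\in U_t$, $t\in T_1$, such that $\max_{t\in T_1}g_t(\cdot,u_t)>0$ on $D$.*

*(b) A cell $D$ is excluded whenever $D\cap F_{\rm fin}$ is empty or excluded.*

*Proof* (a) The discrete natural atlas of the subsystem indexed by $T\setminus T_0$ has infinite index on $D$. By Lemma 3.2(b), one scenario of this subsystem excludes $D$. By compactness, finitely many of its constraints suffice.

(b) By compactness, there are a finite set $T_0$ and $u_t\in U_t$, $t\in T_0$, such that
$$D_1:=\{x\in D:g_t(x,u_t)\le0,\ \forall t\in T_0\}$$
is disjoint from $F_{\rm fin}$. If $D_1$ is empty, we are done. Otherwise apply (a) to $D_1$. The choices on $T_0$ and $T_1$ extend to a scenario that excludes $D$. □

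The next lemma lowers by one the dimension of the cells to be excluded.

**Lemma 3.4** *Let $x^*\in X^*$, $v\in\mathbb R$ and $\alpha<v$. For every cell $D\subset F_{\rm fin}\cap[q\le\alpha]$ there is a cell $D'\subset F_{\rm fin}\cap[q<v]$, with $\dim D'<n$, such that $D$ is excluded if $D'$ is.*

*Proof* Since $D\cap F=\emptyset$, there is a continuous affine function $\ell$ with $\ell\le0$ on $F$ and $\ell\ge1$ on $D$. Let $\Lambda:=\max_D\ell$, and choose $\bar x\in F$ with $q(\bar x)<v+(v-\alpha)/\Lambda$. Define
$$D':=\operatorname{conv}(D\cup\{\bar x\})\cap[\ell=1].$$
This is a cell in $F_{\rm fin}$, and $\dim D'<n$. If $y=\theta x+(1-\theta)\bar x\in D'$ with $x\in D$ and $\theta\in[0,1]$, then $\theta\ge1/\Lambda$. Therefore
$$q(y)-v\le-\theta(v-\alpha)+(1-\theta)(q(\bar x)-v)<0 .$$
Finally, each $F_u$ is convex and contains $\bar x$, so it meets $D'$ whenever it meets $D$. □

## 4 The Main Results

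For $x^*\in X^*$, consider the condition

$(E_{x^*})$ for every real $\alpha<v$, every cell contained in $F_{\rm fin}\cap[q\le\alpha]$ is excluded.

**Proposition 4.1** *If $v\in\mathbb R$ and $(E_{x^*})$ holds, then $a_0\in\operatorname{cl}\mathcal A_O$.*

*Proof* Fix $\bar x\in F\cap\operatorname{dom}f$, a finite-dimensional subspace $E\ni\bar x$ with a Euclidean norm, and $\varepsilon>0$. Put $\alpha:=v-\varepsilon$ and $R:=(q(\bar x)-\alpha)/\varepsilon>0$. The set
$$D:=\{x\in E:\|x-\bar x\|\le R,\ q(x)\le\alpha\}$$
is empty or a cell. By $(E_{x^*})$ and Lemma 3.3(b), it is disjoint from some $F_u$. Thus $\phi:=(q+i_{F_u})|_E$ is larger than $\alpha$ on the closed ball of center $\bar x$ and radius $R$.

If $x\in E$ and $\rho:=\|x-\bar x\|>R$, convexity gives
$$\alpha<(1-R/\rho)\,q(\bar x)+(R/\rho)\,\phi(x),$$
so that $\phi(x)>q(\bar x)-\varepsilon\rho$. Hence $\phi\ge\alpha-\varepsilon\|\cdot-\bar x\|$ on all of $E$. By the sandwich theorem, there is an affine function $b_\varepsilon\le\phi$ on $E$ with $b_\varepsilon(\bar x)=\alpha$ and gradient of norm at most $\varepsilon$.

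The set
$$\mathcal B_u:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}\Big(f+\sum_{t\in T}\lambda_tg_t(\cdot,u_t)\Big)^*\subset\mathcal A_O$$
is convex, and its pointwise supremum is $f+i_{F_u}$. Applying (2) to the restrictions of its elements to $E$, we obtain
$$\langle x^*,\cdot\rangle|_E+b_\varepsilon\in\operatorname{cl}\{a|_E:a\in\mathcal A_O\}.$$
Letting $\varepsilon\downarrow0$ shows that $a_0|_E$ lies in the same closure. Every finite subset of $X$ is contained in such an $E$, so $a_0\in\operatorname{cl}\mathcal A_O$. □

**Theorem 4.1 (Strong duality at a point)** *Assume (1), and let $i\in\{O,W\}$ and $x^*\in X^*$. The following statements are equivalent:*

*(i) $(RD^i)$-strong duality holds at $x^*$.*

*(ii) $\mathcal A_i$ is closed regarding $\{x^*\}\times\mathbb R$, and some atlas satisfies*
$$\kappa(x)\ge n\quad\text{for all }x\in F_{\rm fin}\text{ with } f(x)-\langle x^*,x\rangle<\inf(RP_{x^*}). \tag{5}$$

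*(iii) $\mathcal A_i$ is closed regarding $\{x^*\}\times\mathbb R$, and $(E_{x^*})$ holds.*

*Proof* If $v=-\infty$, the line $\{x^*\}\times\mathbb R$ misses the closed set $\operatorname{epi}p^*$, and all three statements hold. Assume $v\in\mathbb R$.

$[(i)\Rightarrow(ii)]$ Since $a_0\in\mathcal A_i$, the sets $\mathcal A_i$ and $\operatorname{epi}p^*$ have the same intersection with $\{x^*\}\times\mathbb R$. This gives the closedness condition. Also $a_0\in\mathcal A_W$, so $q\ge v$ on $F_{\bar u}$ for some $\bar u$. For the one-point charts $Y_t=\{\bar u_t\}$ with $\gamma_t=g_t$, we have $\kappa=\infty$ on $[q<v]$.

$[(ii)\Rightarrow(iii)]$ By (5) and Lemma 3.2(b), the cell $D'$ of Lemma 3.4 is always excluded. Thus (5) implies $(E_{x^*})$.

$[(iii)\Rightarrow(i)]$ Proposition 4.1 gives $a_0\in\operatorname{cl}\mathcal A_O\subset\operatorname{cl}\mathcal A_i$. The closedness condition then gives $a_0\in\mathcal A_i$. □

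The substantial part of Theorem 4.1 is the sufficiency of (ii) and (iii). For stable duality there is also a characterization that involves no choice of atlas.

**Theorem 4.2 (Stable strong duality)** *Assume (1), and let $i\in\{O,W\}$. The following statements are equivalent:*

*(i) $(RD^i)$-strong duality holds stably.*

*(ii) $\mathcal A_i$ is closed, and $\eta(\{a\in\mathcal A_i:a(x)>\beta\})\ge n$ whenever $x\in F_{\rm fin}\setminus F$ and $f(x)<\beta<+\infty$.*

*If some atlas has $\kappa\ge n$ on $(F_{\rm fin}\setminus F)\cap\operatorname{dom}f$, then $\operatorname{cl}\mathcal A_i=\operatorname{epi}p^*$, and (i) is equivalent to the closedness of $\mathcal A_i$ alone.*

*Proof* Under (i), $\mathcal A_i=\operatorname{epi}p^*$ is closed and convex. The sets in (ii) are then convex, and they are non-empty because $p^{**}(x)=p(x)=+\infty$. So (ii) holds.

Assume (ii), and fix $x^*$ with $v\in\mathbb R$. Let $D'$ be a cell given by Lemma 3.4. Then $D'\subset F_{\rm fin}\setminus F$ and $f<a_0$ on $D'$. Apply Lemma 3.1(b) with $Z=\mathcal A_i$, the single function $\psi(x,a)=a(x)-a_0(x)$, and $m=\dim D'+1\le n$. It yields $a\in\mathcal A_i$ with $a>a_0>f$ on $D'$. Since $a\le f+i_{F_u}$ for some $u$, the cell $D'$ misses $F_u$. Thus $(E_{x^*})$ holds, and Theorem 4.1 gives (i).

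Under the last hypothesis, (5) holds for every $x^*$, and so does $(E_{x^*})$. Each element of $\operatorname{epi}p^*$ has the form $a_0-r$, with $r\ge0$, for some $x^*$. Proposition 4.1 therefore gives $\operatorname{epi}p^*\subset\operatorname{cl}\mathcal A_O$. □

**Corollary 4.1** *Assume (1), and suppose that each infeasible point violates at least $n$ constraints (infinitely many if $n=\infty$). For $i\in\{O,W\}$, $(RD^i)$-strong duality holds at $x^*$ if and only if $\mathcal A_i$ is closed regarding $\{x^*\}\times\mathbb R$. It holds stably if and only if $\mathcal A_i$ is closed.*

*The hypothesis is satisfied, with $F_{\rm fin}=F$, if $T$ is a Hausdorff space without isolated points and $t\mapsto\sup_{u_t\in U_t}g_t(x,u_t)$ is lsc for each $x$.*

*Proof* Apply Theorems 4.1 and 4.2 to a natural atlas. In the last situation $T(x)$ is open, so it is empty or infinite. □

**Remark 4.1** Repeat every constraint $k$ times, with independent scenarios. The optimistic dual of the new system is the Lagrange dual that may use up to $k$ scenarios of each original constraint, and the index becomes $k\kappa$. If $n<\infty$ and $\kappa\ge m\ge1$ outside $F$, closedness alone therefore characterizes strong duality for this dual once $k\ge\lceil n/m\rceil$.

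With countably many repetitions, one obtains the classical dual $(RD^C)$ of [1], and $F_{\rm fin}=F$. Thus Theorem 4.1 also contains the case $i=C$ of [1, Theorem 4.1]. The remaining cases $i=L_h,L_k$ are, under the continuity assumptions made there, the case $i=C$ for deterministic systems.

## 5 Uniform Strong Duality and Complements

### 5.1 Uniform Strong Duality

**Theorem 5.1 (Uniform strong duality)** *Assume (1), and let $i\in\{O,W\}$. The following statements are equivalent:*

*(i) $(RD^i)$-strong duality holds uniformly.*

*(ii) $M_i$ is closed, and $\eta(\{a\in M_i:a(x)>0\})\ge n$ for every $x\in F_{\rm fin}\setminus F$.*

*If some atlas has $\kappa\ge n$ on $F_{\rm fin}\setminus F$, in particular if $F_{\rm fin}=F$, then (i) is equivalent to the closedness of $M_i$ alone.*

*Proof* Statement (i) is equivalent to $M_i=\operatorname{epi}i_F^*$, that is, to stable strong duality for $f=0$. Necessity follows by taking linear objectives. For sufficiency, let $f$ be finite and continuous at a point of $F$. The Moreau–Rockafellar formula gives
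$$\operatorname{epi}p^*=\operatorname{epi}f^*+\operatorname{epi}i_F^*=\operatorname{epi}f^*+M_i\subset\mathcal A_i .$$

The last assertion now follows from Theorem 4.2 with $f=0$. Under (i), $M_i$ is closed and the sets in (ii) are non-empty and convex, so (ii) holds.

Conversely, assume (ii), take $f=0$, and let $D'$ be a cell given by Lemma 3.4. Lemma 3.1(b), with $Z=M_i$ and $\psi(x,a)=a(x)$, gives $a\in M_i$ that is positive on $D'$. Since $a\le i_{F_u}$ for some $u$, the cell $D'$ is excluded. Theorem 4.1 gives stable strong duality for $f=0$. □

### 5.2 Robust Duality without Closedness

**Theorem 5.2 (A single scenario)** *Assume (1).*

*(a) If $n<\infty$, there is $u\in U$ with $F_u\subset F_{\rm fin}$. In particular, $F_u=F$ if each infeasible point violates infinitely many constraints.*

*(b) If $X$ is separable and metrizable, and each infeasible point violates uncountably many constraints, there is $u\in U$ with $F_u=F$.*

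*Whenever $F_u=F$, $(RD^W)$-strong duality holds for every $f$ and every $x^*$.*

*Proof* (a) Write the open set $X\setminus F_{\rm fin}$ as a countable union of closed balls. By Lemma 3.3(a), we can exclude these balls one after another, using pairwise disjoint finite sets of constraints. Extend all these choices to a scenario $u$.

(b) Fix a countable base of $X$. Call a basic set $B$ *good* if, for infinitely many $t$, there is $u_t\in U_t$ with $g_t(\cdot,u_t)>0$ on $B$. Let $x\notin F$. For each $t\in T(x)$, some $g_t(\cdot,u_t)$ is positive on a basic neighborhood of $x$. Since $T(x)$ is uncountable, one of these neighborhoods is good. Enumerate the good sets and assign to them distinct indices $t$, together with the corresponding $u_t$. Any scenario extending these choices has $F_u=F$.

The last assertion is immediate from the definition of $(RD^W_{x^*})$. □

**Theorem 5.3 (Zero duality gap)** *Assume (1) and $n<\infty$, and suppose that some atlas has $\kappa\ge n$ on $X\setminus F$. Then $\operatorname{ri}(\operatorname{epi}p^*)\subset\mathcal A_O$, and*
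$$\inf(RP_{x^*})=\sup(RD^O_{x^*})=\sup(RD^W_{x^*}),\qquad\forall x^*\in\operatorname{ri}(\operatorname{dom}p^*).$$
*In particular, these equalities hold whenever $(RP_{x^*})$ has a non-empty bounded optimal set.*

*Proof* Put $N:=\operatorname{epi}i_F^*$. It is enough to prove
$$\operatorname{ri}N\subset M_O. \tag{6}$$
Indeed, (2) gives $\operatorname{epi}p^*=\operatorname{cl}(\operatorname{epi}f^*+N)$. By [21, Theorem 6.3 and Corollary 6.6.2] and (6),
$$\operatorname{ri}(\operatorname{epi}p^*)=\operatorname{ri}(\operatorname{epi}f^*)+\operatorname{ri}N\subset\mathcal A_O .$$
If $x^*\in\operatorname{ri}(\operatorname{dom}p^*)$, then $(x^*,r)\in\operatorname{ri}(\operatorname{epi}p^*)$ for all $r>p^*(x^*)$ [21, Lemma 7.3], which gives the equalities. A non-empty bounded optimal set implies $x^*\in\operatorname{int}(\operatorname{dom}p^*)$ [21, Theorem 27.1].

• *Normalization.* Translate so that $0\in F$. All functions $g_t(\cdot,u_t)$, $\gamma_t(\cdot,y)$ and $a\in N$ are non-positive on the lineality space of $F$. They are therefore invariant under translations by that space [21, Theorem 8.6]. Passing to a complementary subspace preserves the hypothesis, so we may assume that $F$ contains no line. If the complement is $\{0\}$, then (6) is trivial.

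Now $\operatorname{dom}i_F^*$ has non-empty interior [21, Corollary 13.4.2]. Let $\bar a=(c,r)\in\operatorname{ri}N$. Then $c\in\operatorname{int}(\operatorname{dom}i_F^*)$ and $r>i_F^*(c)\ge0$. If $c=0$, then $\bar a\in M_O$. Otherwise, rescale $\bar a$ and choose coordinates $X=\mathbb R^{n-1}\times\mathbb R$ so that $\bar a(x)=x_n-1$. The set $F\cap[x_n\ge0]$ is compact [21, Corollary 14.2.2], and $x_n\le1-\delta$ on $F$ for some $\delta>0$.

• *A family of cells.* Let $e:=(0,1)$, and take affinely independent points $w_1,\dots,w_n\in\mathbb R^{n-1}\times\{0\}$ with sum zero. For $\emptyset\ne I\subset[n]:=\{1,\dots,n\}$, put
$$D_I:=\operatorname{conv}(\{e\}\cup\{w_j:j\notin I\}),\qquad C_I:=\Big\{\sum_{j\notin I}s_jw_j:s_j\ge0\Big\}.$$
Thus $D_{[n]}=\{e\}$ and $C_{[n]}=\{0\}$.

A point of $D_I\cap F$ would have the form $(1-\theta)e+\theta w$, with $\delta\le\theta\le1$ and $w$ in a proper face of $\operatorname{conv}\{w_1,\dots,w_n\}$. These faces avoid the origin, and $F\cap[x_n\ge0]$ is bounded. After multiplying all $w_j$ by a large constant, we may therefore assume that every $D_I$ misses $F$.

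For the family (4), Lemmas 3.1 and 3.2(a) give $\eta(\Omega(D_I))\ge|I|$. The sets $\Omega(D_I)$ increase with $I$. Starting from $\xi_\emptyset:=1$ in degree $-1$, we can choose inductively singular chains $\xi_I$ of degree $|I|-1$ in $\Omega(D_I)$ with
$$\partial\xi_I=\sum_{l=0}^k(-1)^l\xi_{I\setminus\{j_l\}},\qquad I=\{j_0<\dots<j_k\}. \tag{7}$$
This is possible because the right-hand side is a reduced cycle of degree $|I|-2$ in $\Omega(D_I)$.

Let $Q_I\subset\Omega(D_I)$ be the compact union of the supports of the $\xi_J$ with $\emptyset\neq J\subset I$. By Lemma 3.1(a) and compactness, there are a finite set $T_0\subset T$ and $\varepsilon>0$ such that $G:=\max_{t\in T_0}\psi_t>\varepsilon$ on every $D_I\times Q_I$. Each point of $e+C_I$ equals $\sigma x$ with $x\in D_I$ and $\sigma\ge1$. Since $G(0,z)\le0$, convexity gives
$$G(e+y,z)>\varepsilon,\qquad y\in C_I,\ z\in Q_I. \tag{8}$$

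• *There is $\bar z\in Q_{[n]}$ with $G(e+y,\bar z)\ge\varepsilon$ for all $y\in\mathbb R^{n-1}$.* Suppose not. By compactness, there are finitely many $y_l\in\mathbb R^{n-1}$ such that the continuous functions
$$\omega_l(z):=\max\{0,\varepsilon-G(e+y_l,z)\}$$
have no common zero on $Q_{[n]}$. The map $b:=\sum_l\omega_ly_l/\sum_l\omega_l$ is continuous on $Q_{[n]}$, and $G(e+b(z),z)<\varepsilon$ by convexity. By (8),
$$b(Q_I)\subset P_I:=\mathbb R^{n-1}\setminus C_I .$$
For $n=1$ this is impossible, since $P_{[1]}=\emptyset\ne Q_{[1]}$. Let $n\ge2$.

The sets $P_I$ increase with $I$. For $I\ne[n]$, the cone $C_I$ is pointed and non-trivial, so $P_I$ is star-shaped about $-\sum_{j\notin I}w_j$, and hence acyclic. It contains $\operatorname{conv}\{w_j:j\in I\}$, because every linear relation among the $w_j$ has equal coefficients.

On the boundary complex of the simplex with vertex set $[n]$, we thus have two augmentation-preserving chain maps carried by $I\mapsto P_I$. The first sends $I$ to $b_\#\xi_I$, and the second sends $I$ to the affine simplex with vertices $w_j$, $j\in I$. Two such maps with a common acyclic carrier are chain homotopic [22, Theorem 13.4]. They therefore induce the same map into the homology of $P_{[n]}=\mathbb R^{n-1}\setminus\{0\}$.

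By (7), the first map sends the fundamental cycle to the boundary $\partial b_\#\xi_{[n]}$. The second sends it to a generator of $\tilde H_{n-2}(\mathbb R^{n-1}\setminus\{0\})\cong\mathbb K$. This contradiction proves the claim.

• *End of the proof of (6).* By the convex theorem of the alternative [21, Theorem 21.1], some convex combination $h$ of the functions $\psi_t(\cdot,\bar z)$, $t\in T_0$, satisfies $h\ge\varepsilon$ on $[x_n=1]$. By the Hahn–Banach theorem, the continuous convex function $h$ has an affine minorant equal to $\varepsilon$ on this hyperplane. That minorant is $\varepsilon+\mu\bar a$ for some $\mu\in\mathbb R$. Evaluating at $0$ gives $\varepsilon-\mu\le h(0)\le0$, so $\mu>0$. Thus $\bar a\le h/\mu$, and Definition 3.1(b) yields $\bar a\in M_O$. □

### 5.3 Finitely Many Constraints under the Slater Condition

The closedness argument in the next proof is standard; compare [4] and [7, Proposition 2.2].

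**Corollary 5.1** *Assume (1). Let $T$ be finite, each $U_t$ compact, and each $g_t(x,\cdot)$ continuous. Suppose that some $\hat x\in\operatorname{dom}f$ has $g_t(\hat x,u_t)<0$ for all $t$ and $u_t$, and that*
$$\sum_{t\in T}\eta(\{u_t\in U_t:g_t(x,u_t)>0\})\ge n,\qquad\forall x\in(\operatorname{dom}f)\setminus F.$$
*Then $(RD^O)$-strong duality holds stably.*

*Proof* By Theorem 4.2, it suffices to show that $\mathcal A_O$ is closed. Let a net of affine functions $a^\nu\le f+\sum_t\lambda^\nu_tg_t(\cdot,u^\nu_t)$ converge to $a$ in $X^*\times\mathbb R$. There is $\delta>0$ with $g_t(\hat x,\cdot)\le-\delta$ for all $t$. Hence $\delta\sum_t\lambda_t^\nu\le f(\hat x)-a^\nu(\hat x)$, and the multipliers are eventually bounded. A subnet of $(u^\nu,\lambda^\nu)$ converges to some $(u,\lambda)$. Passing to the limit gives $a\le f+\sum_t\lambda_tg_t(\cdot,u_t)$. □

**Example 5.1** Consider finitely many linear matrix inequalities $A_t(x)\preceq0$ in $\mathbb R^n$, strictly satisfied at some point of $\operatorname{dom}f$. Write them as $g_t(x,u_t)=u_t^\top A_t(x)u_t\le0$, where $u_t$ ranges over the unit vectors modulo sign. Let $\pi_t(x)$ be the number of positive eigenvalues of $A_t(x)$.

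By shrinking the components in the other eigenspaces, one sees that $V_t(x)$ is homotopy equivalent to $\mathbb{RP}^{\pi_t(x)-1}$. For $\mathbb K=\mathbb Q$, its connectivity is infinite if $\pi_t(x)$ is odd, and equals $\pi_t(x)$ otherwise. Suppose that at each infeasible point either some $\pi_t(x)$ is odd or $\sum_t\pi_t(x)\ge n$. Then Corollary 5.1 gives stable strong duality with matrix multipliers $\lambda_tu_tu_t^\top$ of rank at most one.

## 6 Sharpness of the Assumptions

The threshold $n$ cannot be replaced by any integer $m<n$ in Theorems 4.1, 4.2, 5.1 and 5.3. For the violation index, this is so however the connectivity is distributed among the constraints.

**Example 6.1** Let $T$ be finite, and let $r_t\ge1$ be integers with $m:=\sum_tr_t<n$. Choose linearly independent $e_0^*,\dots,e_m^*\in X^*$, and write $x_j:=\langle e_j^*,x\rangle$. Let $U_t$ be the set of probability vectors in $\mathbb R^{m+1}$ with at most $r_t$ non-zero entries, and put
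$$g_t(x,u_t):=\sum_{j=0}^m u_{t,j}\,x_j .$$
Then $F=\{x:x_j\le0,\ \forall j\}$. By the linear Farkas lemma,
$$M_W=M_O=\Big\{\Big(\sum_j w_je_j^*,r\Big):w\ge0,\ \min_jw_j=0,\ r\ge0\Big\},$$
and this cone is closed.

For $x\notin F$, let $J:=\{j:x_j>0\}$. Shrinking the entries outside $J$ to zero and renormalizing is a deformation retraction of $V_t(x)$ onto the $(r_t-1)$-skeleton of the simplex with vertex set $J$. Hence $\eta(V_t(x))\ge r_t$, and $\kappa\ge m$ outside $F$.

Take $f(x):=-\sum_jx_j$. Then $\mathcal A_O=\mathcal A_W=f+M_O$ is closed, and $\inf(RP_0)=0$. Every scenario leaves some coordinate unconstrained, so both dual values are $-\infty$. When $n=m+1$, the robust optimal set is $\{0\}$, so the example also applies to Theorem 5.3.

Finally, take a single constraint and $f=0$. For $x\notin F$ and $\beta\ge0$, the set $\{a\in M_O:a(x)>\beta\}$ is homeomorphic to
$$V_t(x)\times\{(s,r):r\ge0,\ s-r>\beta\},$$
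through $\lambda g_t(\cdot,u_t)-r\mapsto(u_t,\lambda g_t(x,u_t),r)$. Its connectivity is therefore at least $m$. However, $M_O$ is not convex, so stable and uniform strong duality fail.

The next example shows that Theorem 5.2(a) fails in every infinite-dimensional Banach space. It also shows that "uncountably" cannot be replaced by "infinitely" in Theorem 5.2(b).

**Example 6.2** In such a space, take a biorthogonal sequence $(e_k,e_k^*)_{k\ge0}$ with $\|e_k\|=1$, and write $x_k:=\langle e_k^*,x\rangle$. Let $T=\{1,2,\dots\}$, $U_t=\{-1,1\}$, and
$$f(x):=-x_0,\qquad g_t(x,u_t):=\sum_{k<t}|x_k|+2^{t+1}u_tx_t .$$
Then $F=F_{\rm fin}=\{x:x_k=0,\ \forall k\}$ and $\inf(RP_0)=0$. For each $u$, the cone $F_u$ contains the point $e_0-\sum_{t\ge1}2^{-t}u_te_t$, at which $f=-1$. Both dual values are therefore $-\infty$.

## 7 Conclusions

Under the assumptions of [1], the convexity condition for optimistic and worst-value strong duality can be replaced by a connectivity condition on $F_{\rm fin}\setminus F$. The main consequences are the following.

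- Closedness alone characterizes pointwise, stable and uniform strong duality when the violation index is at least $\dim X$ on that set. No smaller threshold works.
- This covers arbitrary uncertainty sets whenever each infeasible point violates infinitely many constraints.
- In finite dimension, infinitely many violations at each infeasible point give worst-value strong duality without closedness. An index of at least $\dim X$ outside $F$ gives a zero optimistic gap for problems with a non-empty bounded optimal set.

By Example 6.2, closedness cannot in general be dropped in infinite dimension, even with two scenarios per constraint.

## References

1. Dinh N., Goberna M.A., López M.A., Volle M., A unifying approach to robust convex infinite optimization duality, J. Optim. Theory Appl. 174, 650-685 (2017)
2. Beck A., Ben-Tal A., Duality in robust optimization: primal worst equals dual best, Oper. Res. Lett. 37, 1-6 (2009)
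3. Zhen J., Kuhn D., Wiesemann W., A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle, arXiv:2105.00760
4. Jeyakumar V., Li G.Y., Strong duality in robust convex programming: complete characterizations, SIAM J. Optim. 20, 3384-3407 (2010)
5. Goberna M.A., Jeyakumar V., Li G., López M.A., Robust linear semi-infinite programming duality under uncertainty, Math. Program. 139, 185-203 (2013)
6. Dinh N., Goberna M.A., López M.A., Volle M., Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673
7. Dinh N., Long D.H., Yao J.-C., Duality for robust linear infinite programming problems revisited, arXiv:1910.10829
8. Dinh N., Goberna M.A., Long D.H., Volle M., Robust generalized S-procedure, arXiv:2512.22561
9. Kosiński A., A theorem on families of acyclic sets and its applications, Pacific J. Math. 12, 317-325 (1962)
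10. Kuiper N.H., Minimal total absolute curvature for immersions, Invent. Math. 10, 209-238 (1970)
11. Horvath C.D., On the existence of constant selections, Topology Appl. 104, 119-139 (2000)
12. Chandrasekaran V., Duff T., Rodriguez J.I., Shu K., Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112
13. Bárány I., A generalization of Carathéodory's theorem, Discrete Math. 40, 141-152 (1982)
14. Kalai G., Meshulam R., A topological colorful Helly theorem, Adv. Math. 191, 305-311 (2005)
15. Bárány I., Karasev R., Notes about the Carathéodory number, Discrete Comput. Geom. 48, 783-792 (2012)
16. Blagojević P.V.M., Karasev R.N., Zsigri B., Cone and constrained colorful Carathéodory theorems, arXiv:2607.06172
17. Aharoni R., Berger E., The intersection of a matroid and a simplicial complex, Trans. Amer. Math. Soc. 358, 4895-4917 (2006)
18. Montejano L., A new topological Helly theorem and some transversals results, arXiv:1407.1947
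19. Hatcher A., Algebraic Topology, Cambridge U.P., Cambridge (2002)
20. Spanier E.H., Algebraic Topology, McGraw-Hill, New York (1966)
21. Rockafellar R.T., Convex Analysis, Princeton U.P., Princeton (1970)
22. Munkres J.R., Elements of Algebraic Topology, Addison-Wesley, Menlo Park (1984)
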